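# The Price of Hidden Propagation in Bayesian Two-stage Sequential Change Diagnosis

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the two-stage sequential change diagnosis (SCD) problem of Ma, Lai and Cui, the fusion center does not know how long the change takes to reach each of $L$ sensors. We determine the worst-case price of this ignorance, in units of the delay cost $c$, as $c\to0$ with a sufficiently large array held fixed. We assume exponential moments for the log-likelihood ratios, a unique nearest competitor for each post-change distribution, and a weakened form of their technical condition. If the propagation law obeys a geometric bound along a spanning tree, the price is $O(\log^{3/2}L)$, and a threshold rule achieves this. We prove a matching lower bound for their linear and 2D lattice arrays. It holds whenever some post-change distribution is exactly as far, in Kullback–Leibler divergence, from its nearest competitor as from the pre-change distribution. Without such a tie, the price is bounded in $L$. The exponent comes from the up-right matching theorem. Examples show that neither the propagation assumption nor the technical condition can be dropped.**

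***Index Terms*—Change diagnosis, lower bounds, sensor arrays, up-right matching**

## I. Introduction

In sequential change diagnosis (SCD), the law of a data stream switches at an unknown time from $f_0$ to one of $f_1,\dots,f_I$. The observer must notice the switch quickly and name the new law correctly [2]. In the two-stage version, sampling may continue between the alarm and the identification.

Ma, Lai and Cui [1] studied this problem for a change that spreads through $L$ sensors with geometric delays. Under their Condition 1, they found the optimal cost to first order as the delay cost $c$ tends to zero, and showed that a threshold rule attains it. The propagation law does not appear in their formula. To first order, therefore, nothing is gained by knowing the propagation delays in advance.

We ask how far this conclusion can be sharpened. An entropy count suggests that knowing the delays should save only a bounded number of time steps: the delays have entropy $O(L)$, and one time step of data carries information of order $L$. We show that this is right for detection and can be wrong for identification. Our results hold under the assumptions of Section II, for large $L$, with $c\to0$ taken first.

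First, we find the optimal cost up to an error $Kc$, where $K$ does not depend on the array. The threshold rule is optimal to this accuracy (Theorem 1).

Second, we show that hiding the delays costs at most $K\log^{3/2}L$ time steps, whatever the shape of the array. On both arrays of [1], every rule loses this order when some type $i$ is *critical*, meaning that $f_i$ is equally far from $f_0$ and from its nearest competitor. Unit-variance Gaussians with means $0,1,2$ are an example. If no type is critical, the loss is bounded (Theorem 2).

Third, we show how the answer depends on the propagation model. On a dyadic square grid with independent edge delays, the loss is bounded even for critical types. Outside our assumptions it can be at least linear in $L$, or unbounded as $c\to0$ (Section VI).

Apart from [1], the closest work is that of Dayanik, Powell and Yamazaki [3] for one sensor and of Dayanik and Yamazaki [4] for hidden Markov models. They prove first-order optimality and, under further conditions, give higher-order approximations by nonlinear renewal theory, as [5] does for multihypothesis tests. We borrow their decomposition of the log-likelihood ratio (LLR) into a random walk and a convergent correction. Optimality of posterior thresholds within $O(c)$ goes back to Lorden [6] for i.i.d. testing. These results concern a fixed model, and we know of no earlier result on how the constant term of the diagnosis cost grows with the array. The papers [7], [8] treat propagating changes without identification of the post-change law.

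Our main external input is the up-right matching theorem [9]–[11]. Its connection with interfaces in random fields is known from Ding and Wirth [12] and Otto, Palmieri and Wagner [13]. Our contribution is to show that such an interface governs the optimal diagnosis cost, and to bound its effect over all arrays in our class.

Section II formulates the problem and Section III analyzes the posterior. Section IV expands the optimal cost, Section V determines the price, and Section VI treats other models. Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Change Propagation Model

Let $\mathbb N=\{0,1,\dots\}$. The change time satisfies $\mathbb P(\lambda=k)=\rho(1-\rho)^k$ with $0<\rho<1$, and we put $\beta=-\log(1-\rho)$. The type $\theta$ lies in $\mathcal I=\{1,\dots,I\}$, $I\ge2$, with $v_i=\mathbb P(\theta=i)>0$. Put $\mathcal I_0=\mathcal I\cup\{0\}$.

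The change starts at sensor $S$, where $\mathbb P(S=s)=\kappa_s$. It reaches sensor $l$ at time $\lambda_l=\lambda+g_l$, where the *lag vector* $g\in\mathbb N^L$ has $g_S=0$. The variables $\lambda$, $\theta$ and $(S,g)$ are independent. Let $p$ and $\pi$ be the mass functions of $g$ and of $\boldsymbol\lambda=(\lambda_l)_l$, and set
$$\nu=\max_l\lambda_l,\qquad \bar g=\frac1L\sum_l\mathbb E g_l .$$

**Assumption 1.** *There are $\beta_1>0$ and, for each $s$, a tree $\mathcal T_s$ spanning the sensors such that*
$$\mathbb P(g=h\mid S=s)\le\exp\Big(-\beta_1\sum_{\{l,l'\}\in\mathcal T_s}|h_l-h_{l'}|\Big).\tag{1}$$

Below, a geometric delay with parameter $\rho_1\in(0,1)$ has mass function $\rho_1(1-\rho_1)^k$ on $\mathbb N$. Assumption 1 covers the following models.

- *The linear array of [1].* The change moves left and right with independent geometric delays of parameters $\rho_1,\rho_2$. Take the line as the tree, and $\beta_1=-\log(1-\min(\rho_1,\rho_2))$.
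- *The 2D lattice array of [1].* In a rectangular grid, all sensors at the same $\ell^1$ distance from $S$ change together, and consecutive layers are separated by independent geometric delays. Take a path listing the sensors by distance from $s$, and $\beta_1=-\log(1-\rho_1)$.
- *Any connected graph with i.i.d. geometric edge delays.* Here $g_l$ is the shortest travel time from $S$ to $l$. Any spanning tree works, because $g=h$ forces the delay of each edge $\{l,l'\}$ to be at least $|h_l-h_{l'}|$.

### B. Observation Model

Given $\theta$ and $\boldsymbol\lambda$, the observations $x_{k,l}$, $k\ge1$, are independent. Their density is $f_0$ for $k<\lambda_l$ and $f_\theta$ otherwise. Write $\mathbb P_i,\mathbb E_i$ for conditioning on $\theta=i$, and
$$q(i,j)=\int f_i\log\frac{f_i}{f_j},\qquad D_{ij}=q(i,j)-q(i,0).$$

**Assumption 2.** *The densities define distinct, mutually absolutely continuous laws. For some $\epsilon>0$, we have $\int f_i(f_i/f_j)^\epsilon<\infty$ for all $i\in\mathcal I$, $j\in\mathcal I_0$. For each $i\in\mathcal I$, the function $q(i,\cdot)$ has a unique minimizer $i'$ in $\mathcal I\setminus\{i\}$.*

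Uniqueness is automatic for $I=2$. We call $i$ **critical** if $D_{ii'}=0$.

**Condition A.** *No distinct $i,j\in\mathcal I$ satisfy $0<D_{ij}\le\beta-\beta_1$.*

Condition 1 of [1] excludes $0<D_{ij}<\beta$, so it implies Condition A. If $\beta_1\ge\beta$, Condition A always holds.

### C. The Two-stage Problem and the Price of Hidden Propagation

A rule $\delta=(\tau_1,\tau_2,d)$ raises an alarm at the stopping time $\tau_1$ and announces $d\in\mathcal I_0$ at the stopping time $\tau_1+\tau_2\ge\tau_1$. Let $\theta'=\theta$ if $\lambda\le\tau_1+\tau_2$, and $\theta'=0$ otherwise. As in [1, Sec. IV], the cost is
$$C(\delta)=c\,\mathbb E(\tau_1-\lambda)_++rc\,\mathbb E\tau_2+a\,\mathbb P(\tau_1<\lambda)+\mathbb E\,b_{\theta'd}.$$
Here $0<r<1$, $a>0$, $b_{jj}=0$, and $b_{ij}>0$ for $i\ne j$.

In the *hidden* setting of [1], rules see only the observations, and the optimal cost is $C^*$. In the *informed* setting, they are also told $g$ at time zero, but not $\lambda$ or $\theta$, and the optimal cost is $C^\circ$. The **price of hidden propagation** is
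$$\mathsf P(c)=(C^*-C^\circ)/c\ \ge0 .$$

Put $\ell=\log(1/c)$. Constants $K$ and $L_0$ may change from line to line. They may depend on the densities, on $(v_i)$, $\rho$, $\beta_1$, $r$ and the penalties, and in a specific model on $\rho_1,\rho_2$. They never depend on $c$, $L$, $(\kappa_s)$ or the trees. The symbol $o(1)$ refers to $c\to0$ with the array fixed, and
$$X\doteq Y\quad\text{means}\quad\limsup_{c\to0}|X-Y|\le K .$$
Unless stated otherwise, Assumptions 1 and 2 and Condition A are in force, and $L\ge L_0$.

For $t\in\mathbb N^L$, let
$$\|t\|_s=t_s+\sum_{\{l,l'\}\in\mathcal T_s}|t_l-t_{l'}|,\qquad \|t\|=\min_s\|t\|_s\ge\max_l t_l .$$
Put $\eta=\min(\beta,\beta_1)$. A vector is determined by $t_s$ and its increments along $\mathcal T_s$. Together with (1), this gives, for every $\epsilon>0$,
$$p(h)\le e^{-\beta_1\|h\|},\qquad\pi(t)\le e^{-\eta\|t\|},\qquad\sum_te^{-\epsilon\|t\|}\le K_\epsilon^L.\tag{2}$$
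Applying Jensen's inequality to $\mathbb Ee^{\eta\nu/2}$ and $\mathbb E\,\pi(\boldsymbol\lambda)^{-1/2}$, we obtain
$$\mathbb E\nu\le KL,\qquad\mathbb E[-\log\pi(\boldsymbol\lambda)]\le KL.\tag{3}$$

## III. Posterior Probability Analysis

We treat both settings together. Let $\mu$ be the law of $\boldsymbol\lambda$ given what the fusion center knows at time zero. Thus $\mu=\pi$ in the hidden setting, while $\mu(g+n\mathbf 1)=\rho(1-\rho)^n$ in the informed setting. Define
$$\mathcal A_k(t)=\{(n,l):\max(t_l,1)\le n\le k\},$$
$$Z^0_k=e^{-\beta(k+1)},\qquad Z^j_k=\sum_{t:\min t\le k}\mu(t)\prod_{\mathcal A_k(t)}\frac{f_j}{f_0}(x_{n,l})\quad(j\in\mathcal I).$$
Let $\Pi^{(0)}_k$ and $\Pi^{(j)}_k$ be the posterior probabilities of $\{\lambda>k\}$ and $\{\lambda\le k,\theta=j\}$. They are proportional to $v_jZ^j_k$, with $v_0=1$.

Fix the true type $i$ and normalize by the true likelihood:
$$\zeta^j_k=Z^j_k\Big/\prod_{\mathcal A_k(\boldsymbol\lambda)}\frac{f_i}{f_0}(x_{n,l}).$$
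For a finite stopping time $\tau$ and an event $\mathcal E$ determined at time $\tau$, a change of measure gives
$$\mathbb E_i\zeta^0_\tau=\mathbb P(\tau<\lambda),\qquad v_j\mathbb E_i[\zeta^j_\tau;\mathcal E]=\mathbb P(\theta=j,\lambda\le\tau,\mathcal E).\tag{4}$$

For $k\ge\nu$ we have $\zeta^i_k\ge\mu(\boldsymbol\lambda)$, and for $j\ne i$,
$$\zeta^j_k=e^{-A^j_k}Q^j_k,\qquad A^j_k=\sum_{\mathcal A_k(\boldsymbol\lambda)}\log\frac{f_i}{f_j}(x_{n,l})+\beta(k+1)\mathbf 1_{\{j=0\}}.\tag{5}$$
Here every quantity $Q^0$ equals $1$, and for $j\in\mathcal I$,
$$Q^j_k=\sum_{t:\min t\le k}\mu(t)\exp\sum_lU_l\big(t_l\wedge(k+1)\big),$$
$$U_l(u)=\sum_{1\le n<u}\log\frac{f_0}{f_j}(x_{n,l})-\sum_{1\le n<\lambda_l}\log\frac{f_0}{f_j}(x_{n,l}).$$

After time $\nu$, the process $A^j$ is a random walk with drift $\omega_j=Lq(i,j)+\beta\mathbf 1_{\{j=0\}}$. Write $\nu_m=\nu+m$. Counting the points of $\mathcal A_{\nu_m}(\boldsymbol\lambda)$ and using $\bar g\le\mathbb E\nu\le KL$ gives, uniformly in $m$,
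$$\big|\mathbb E_iA^j_{\nu_m}-\omega_j\big(\mathbb E(\nu_m-\lambda)-\bar g\big)\big|\le KL.\tag{6}$$

Let $Q^j_\infty=\sum_t\mu(t)\exp\sum_lU_l(t_l)$, and let $Q^j_{(m)}$ be the part of this sum with $\max t\le\nu_m$. Then
$$\mu(\boldsymbol\lambda)\le Q^j_{(m)}\le Q^j_k\qquad(k\ge\nu_m).\tag{7}$$

The hardest alternative is $j(i)=i'$ if $D_{ii'}\le0$, and $j(i)=0$ otherwise. For $L\ge L_0$, the rates of [1] are
$$w(i,0)=\omega_0,\qquad w(i)=\min\{\omega_0,\omega_{i'}\}=\omega_{j(i)}.$$
Put $G_i=\mathbb E_i\log Q^{j(i)}_\infty$.

For critical $i$, let $R_1,\dots,R_L$ be independent random walks from zero whose steps have the law of $\log(f_0/f_{i'})$ under $f_i$. The steps are centered, have exponential moments, and have variance $\sigma^2>0$. Define the *free energy*
$$F_i=\mathbb E\log\sum_t\pi(t)\exp\sum_lR_l(t_l).\tag{8}$$
For noncritical $i$, put $F_i=0$.

**Proposition 1.** *If $j\in\mathcal I\setminus\{i\}$ and $D_{ij}\le0$, then $\log Q^j_{(m)}$ and $\log\sup_{k\ge\nu_m}Q^j_k$ are integrable and converge in mean to $\log Q^j_\infty$ as $m\to\infty$. Moreover, $|G_i-F_i|\le KL$ in the hidden setting, and $|G_i|\le KL$ in the informed setting.*

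*Proof.* See Appendix A. □

## IV. The Optimal Cost up to a Constant

### A. A Lower Bound for Every Rule

Let $\alpha=\mathbb P(\tau_1<\lambda\text{ or }d\ne\theta)$, and let $b_*$ be the smallest positive penalty. Since $\tau_2\ge(\tau_1+\tau_2-\lambda)_+-(\tau_1-\lambda)_+$,
$$\frac{C(\delta)}c\ge(1-r)\mathbb E(\tau_1-\lambda)_++r\,\mathbb E(\tau_1+\tau_2-\lambda)_++\frac{b_*\alpha}c.\tag{9}$$

**Proposition 2.** *In either setting, every family of rules with $C(\delta)\le c\ell^2$ satisfies*
$$\mathbb E_i(\tau_1-\lambda)_+\ge\bar g+\frac{\ell}{w(i,0)}-\frac{b_*\alpha}{2c}-K-o(1),$$
$$\mathbb E_i(\tau_1+\tau_2-\lambda)_+\ge\bar g+\frac{\ell+G_i}{w(i)}-\frac{b_*\alpha}{2c}-K-o(1).$$

*Proof.* See Appendix B. □

### B. The Threshold Rule

We use the threshold rule of [1] with a common level. Let
$$T_1=\inf\{k:\Pi^{(0)}_k\le c\},\qquad T_2=\inf\{k:\max_{j\in\mathcal I}\Pi^{(j)}_k\ge1-c\}\ge T_1 .$$
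The rule $\delta_T$ raises the alarm at $T_1$ and announces the most probable type at $T_2$.

**Proposition 3.** *In either setting,*
$$\mathbb E_i(T_1-\lambda)_+\le\bar g+\frac{\ell}{w(i,0)}+K+o(1),\qquad\mathbb E_i(T_2-\lambda)_+\le\bar g+\frac{\ell+G_i}{w(i)}+K+o(1).$$

*Proof.* See Appendix C. □

### C. Expansion of the Cost

**Theorem 1.** *Under Assumptions 1 and 2 and Condition A, for $L\ge L_0$,*
$$\frac{C^\circ}c\doteq\bar g+\ell\sum_{i\in\mathcal I}v_i\Big(\frac{1-r}{w(i,0)}+\frac r{w(i)}\Big).\tag{10}$$
*In the hidden setting,*
$$\frac{C^*}c\doteq\frac{C(\delta_T)}c\doteq\frac{C^\circ}c+r\sum_{i\in\mathcal I}\frac{v_iF_i}{w(i)},\tag{11}$$
*and every family of rules with $C(\delta)\le C^*+c$ satisfies*
$$\mathbb E(\tau_1-\lambda)_+\doteq\bar g+\sum_i\frac{v_i\ell}{w(i,0)},\qquad\mathbb E\tau_2\doteq\sum_iv_i\Big(\frac{\ell+F_i}{w(i)}-\frac{\ell}{w(i,0)}\Big).\tag{12}$$

*Proof.* The two error probabilities of $\delta_T$ are at most $c$. By memorylessness, $\mathbb E(\lambda-T_1)_+\le c/\rho$. Hence
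$$C(\delta_T)/c\le(1-r)\mathbb E(T_1-\lambda)_++r\,\mathbb E(T_2-\lambda)_++K.$$
Propositions 1 and 3 now give the upper bounds in (10) and (11). Propositions 1 and 2, inserted in (9), give the matching lower bounds with $b_*\alpha/(2c)$ to spare.

If $C(\delta)\le C^*+c$, the spare term forces $\alpha\le Kc$ for small $c$. Since $0<r<1$, both bounds of Proposition 2, averaged over $i$, are then tight up to $K$. Their difference bounds $\mathbb E\tau_2$ from below. The inequality $C(\delta)/c\ge\mathbb E(\tau_1-\lambda)_++r\,\mathbb E\tau_2$ bounds it from above. □

## V. The Price of Hidden Propagation

It remains to estimate $F_i$. When $i$ is critical, the densities $f_0$ and $f_{i'}$ fit post-change data equally well on average. The wrong hypothesis can therefore postulate a slow front and bend it to fit the noise. On a line, the best front of duration $T$ gains about $\sqrt{LT}\log^{3/4}L$, while its log prior probability is about $-T$. These balance at $T\approx L\log^{3/2}L$. The next two propositions make this precise.

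**Proposition 4.** *For every array satisfying Assumption 1, $F_i\le KL\log^{3/2}L$.*

*Proof.* See Appendix D. □

**Proposition 5.** *For the linear array and the 2D lattice array of [1], with any $(\kappa_s)$, every critical type has $F_i\ge K^{-1}L\log^{3/2}L$.*

*Proof.* See Appendix E. □

**Theorem 2.** *Let Assumptions 1 and 2 and Condition A hold, and let $L\ge L_0$.*

1. *For every array, $\limsup_{c\to0}\mathsf P(c)\le K\log^{3/2}L$.*
2. *If no type is critical, $\limsup_{c\to0}\mathsf P(c)\le K$.*
3. *If some type is critical, then on the linear array and the 2D lattice array of [1], with any $(\kappa_s)$,*
$$\liminf_{c\to0}\mathsf P(c)\ge K^{-1}\log^{3/2}L .$$

*Both upper bounds remain true with $C(\delta_T)$ in place of $C^*$.*

*Proof.* A critical type has $w(i)=Lq(i,0)$. Combine (11) with Propositions 4 and 5. □

Part 3 allows $(\kappa_s)$ to be a point mass, so revealing the first affected sensor does not remove the loss. By (12), all but a bounded part of the loss falls in the identification stage.

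## VI. Other Propagation Models

The lower bound for the 2D lattice depends on whole layers changing together. With independent edge delays it disappears.

**Proposition 6.** *On the $2^n\times2^n$ grid with i.i.d. geometric edge delays, $F_i\le KL$. Hence $\limsup_{c\to0}\mathsf P(c)\le K$, whether or not a type is critical.*

*Proof.* See Appendix F. □

We next show that the hypotheses of Theorem 2 are needed. Three of our proofs use Assumption 1 only through $\mathbb E\nu\le KL$ and do not need Condition A. They are the proofs of (10), where one may set $\beta_1=\eta=\beta$, of Proposition 2, and of the bound $G_i\ge F_i-KL$ for critical $i$. If $G_i=\infty$, Proposition 2 holds with any finite number in its place. Thus, if every type is critical and $\mathbb E\nu\le KL$,
$$\liminf_{c\to0}\mathsf P(c)\ge r\sum_i\frac{v_iF_i}{Lq(i,0)}-K.\tag{13}$$

In Examples 1 and 2, let $f_0,f_1,f_2$ be standard bivariate Gaussians centered at the vertices of an equilateral triangle. Both types are critical, and Condition 1 of [1] holds.

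**Example 1 (unknown order).** As in [8], let the change visit the sensors in uniformly random order, with i.i.d. geometric gaps. Every $t\in\{0,\dots,T\}^L$ has $\pi(t)\ge e^{-K(L+T)}/L!$. Maximizing each walk separately gives
$$F_i\ge K^{-1}L\sqrt T-L\log L-K(L+T).$$
Take $T$ to be a small multiple of $L^2$. By (13), $\liminf_{c\to0}\mathsf P(c)\ge L/K$ for large $L$.

**Example 2 (polynomial tails).** Take a line with $S=1$ and i.i.d. delays whose mass function is proportional to $(k+1)^{-3}$. The vectors $(0,\dots,0,u)$, $u\le T$, give
$$F_i\ge K^{-1}\sqrt T-3\log(T+1)-KL$$
for every $T$. So $F_i=\infty$, and $\mathsf P(c)\to\infty$ for each fixed $L\ge L_0$.

**Example 3 (failure of Condition A).** Take the linear array with $S=1$ and $\rho_1=\rho_2<\rho$. Suppose Assumption 2 holds and $0<D_{ii'}<\beta-\beta_1$ for some $i$. In $Z^{i'}_k$, keep only the terms with $t_1=\lambda$ and $t_2>k$. Their prior mass is $\rho e^{-\beta\lambda-\beta_1(k+1-\lambda)}$. After time $\nu$, this bounds $-\log\zeta^{i'}_k$ by an integrable variable plus a random walk with drift
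$$Lq(i,0)+D_{ii'}+\beta_1<w(i).$$
Use Lemma 1 of Appendix B for this type and Proposition 2 for the remaining terms of (9). Comparison with (10) gives $\liminf_{c\to0}\mathsf P(c)/\ell>0$. So the interval excluded by Condition A cannot be reduced, except possibly at its right endpoint.

## VII. Conclusion and Future Work

Under our assumptions, the first-order irrelevance of the propagation delays found in [1] can be sharpened to an additive loss of order $\log^{3/2}L$ time steps. In critical cases it can be sharpened no further.

We have taken $c\to0$ before $L\to\infty$ and have not estimated $K$ or $L_0$, so we make no numerical claim about small arrays. The joint limit, the leading constant, and the case of several equally near competitors are not treated here.

## Appendix A: Proof of Proposition 1

The maximal inequality for nonnegative supermartingales gives the following fact.

**(W)** If $M_n$ is a sum of $n$ independent steps $Y$, each with $\mathbb Ee^{\gamma Y}\le1$ for a common $\gamma>0$, then $\mathbb E\sup_{n\ge0}M_n\le1/\gamma$.

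Condition on $\boldsymbol\lambda$. Forward from $\lambda_l\vee1$, the process $U_l$ is a random walk with drift $D_{ij}\le0$ and exponential moments. Backward from there, $e^{U_l}$ is a mean-one martingale. By (W),
$$\Xi=\sum_l\sup_u\Big[U_l(u)-\frac{\eta u}{2L}\Big]$$
is integrable. The $t$-th term of every $Q^j_k$ is at most $\mu(t)e^{\Xi+\eta\max t/2}$. These bounds sum to at most $e^{\Xi+K(L+\nu)}$, by (2) in the hidden setting and directly in the informed one. Also, $\mathbb E[-\log\mu(\boldsymbol\lambda)]\le KL$ in both settings. Dominated convergence, applied first to the sums and then to their logarithms, proves the first assertion.

If $j(i)=0$, then $G_i=F_i=0$. Otherwise let $j=i'$. By (7), $G_i\ge-KL$. If $D_{ij}<0$, then (W) gives $G_i\le\sum_l\mathbb E_i\sup_uU_l(u)\le KL$. It remains to treat critical $i$.

*Informed setting.* Put $V(n)=\sum_lU_l(g_l+n)$, so that $V(\lambda)=0$. Then
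$$\log Q^j_\infty\le K+\sup_n\,[V(n)-\beta n/2].$$
For $n\le\lambda$, apply (W) backward with $\gamma=1$. For $n\ge\lambda$, each step of $V$ is a sum of at most $L$ independent centered terms. Its moment generating function is at most $e^{KL\gamma^2}$ for small $\gamma$, so (W) applies to $V(n)-\beta(n-\lambda)/2$ with $\gamma=1/(KL)$. Hence $G_i\le KL$.

*Hidden setting, lower bound.* Keep only the vectors $t+(\nu+1)\mathbf 1$, $t\in\mathbb N^L$. Their prior masses are $e^{-\beta(\nu+1)}\pi(t)$. The processes $U_l(\nu+1+\cdot)-U_l(\nu+1)$ have the joint law of the $R_l$, and $\mathbb E_iU_l(\nu+1)=0$. Hence
$$G_i\ge F_i-\beta(\mathbb E\nu+1)\ge F_i-KL.$$

*Hidden setting, upper bound.* Realize $R_l(u)=\sum_{0\le n<u}Y_{n,l}$ by taking $Y_{n,l}=\log(f_0/f_j)(x_{n,l})$ for $n\ge\lambda_l\vee1$, and fresh independent steps for smaller $n$. These walks are independent of $\boldsymbol\lambda$. The difference
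$$U_l(u)-R_l(u)+R_l(\lambda_l\vee1)$$
vanishes for $u\ge\lambda_l\vee1$. Read backward, it has steps $\log(f_j/f_0)(x_{n,l})+Y_{n,l}$ with $x_{n,l}\sim f_0$, followed by one last step $Y_{0,l}$.

For small $\gamma$ we have $\int f_0(f_j/f_0)^\gamma\le(\int\sqrt{f_0f_j})^{2\gamma}$ and $\mathbb Ee^{\gamma Y_{n,l}}\le e^{K\gamma^2}$, so the product is at most $1$. By (W), the supremum of the difference has mean at most $K$. Since $\mathbb ER_l(\lambda_l\vee1)=0$, we get $G_i\le F_i+KL$. □

## Appendix B: Proof of Proposition 2

**Lemma 1.** *Fix $i$, $j\ne i$ and $m$. Suppose that, under $\mathbb P_i$,*
$$-\log\zeta^j_k\le\xi+W_{k-\nu_m}\qquad(k\ge\nu_m).$$
*Here $\xi$ is integrable, and $W$ is a random walk whose $n$-th step is a fixed function of the observations at time $\nu_m+n$, with mean $\omega>0$ and finite variance. Neither depends on $c$. For rules with $C(\delta)\le c\ell^2$, let $\tau=\tau_1$ if $j=0$, and $\tau=\tau_1+\tau_2$ otherwise. Then*
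$$\mathbb E_i(\tau-\lambda)_+\ge\mathbb E(\nu_m-\lambda)+\frac1\omega\Big(\ell-\mathbb E_i\xi-\frac{\alpha}{cv_j}\Big)-o(1).$$

*Proof.* We have $\alpha\le Kc\ell^2$. By (4) and Markov's inequality,
$$\mathbb P_i(\tau_1<\nu_m)\le\frac\alpha{\sqrt c}+\mathbb P_i\Big(\max_{k\le\nu_m}(-\log\zeta^0_k)>\frac\ell2\Big).$$
The maximum is integrable and does not depend on $c$, so the right side is $o(1/\ell)$. Thus $\mathcal E=\{\tau_1\ge\nu_m,\ d=i\}$ has $\mathbb P_i(\mathcal E^c)=o(1/\ell)$.

Again by (4), $\mathbb E_i[\zeta^j_\tau;\mathcal E]\le\alpha/v_j$. Since $-\log\zeta\ge\ell-\zeta/c$ for all $\zeta>0$,
$$\begin{aligned}\ell-\frac\alpha{cv_j}-o(1)&\le\mathbb E_i[\xi+W_{\tau-\nu_m};\mathcal E]\\&\le\mathbb E_i\xi+\mathbb E_iW_{(\tau-\nu_m)_+}+\mathbb E_i\big[|\xi|+\sup_n(-W_n);\mathcal E^c\big].\end{aligned}$$
The last term is $o(1)$, because its integrand is integrable. By Wald's identity, conditionally on $\boldsymbol\lambda$, the middle term equals $\omega\,\mathbb E_i(\tau-\nu_m)_+$. Finally,
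$$(\tau-\lambda)_+\ge(\tau-\nu_m)_++(\nu_m-\lambda)\mathbf 1_{\mathcal E}.\qquad\square$$

By (5) and (7), the lemma applies with
$$\xi=A^j_{\nu_m}-\log Q^j_{(m)},\qquad W_n=A^j_{\nu_m+n}-A^j_{\nu_m}.$$
Integrability of $\xi$ needs only $\mathbb E\nu<\infty$. Indeed, $\boldsymbol\lambda$ then has finite entropy, and $\log Q^j_{(m)}$ lies between $\log\mu(\boldsymbol\lambda)$ and $\sum_l\max_{u\le\nu_m}U_l(u)$. Using (6), we get
$$\mathbb E_i(\tau-\lambda)_+\ge\bar g+\frac{\ell+\mathbb E_i\log Q^j_{(m)}}{\omega_j}-\frac{\alpha}{cv_j\omega_j}-K-o(1).$$
For $L\ge L_0$ we have $1/(v_j\omega_j)\le b_*/2$. Take $j=0$ and $j=j(i)$, and let $m\to\infty$ by monotone convergence. If $j(i)=0$, the second assertion follows from the first. □

## Appendix C: Proof of Proposition 3

Write $*$ for the index $j(i)$, and let
$$J=\{0\}\cup\{j\in\mathcal I\setminus\{i\}:D_{ij}\le0\}.$$
By Assumption 2, $\omega_j>\omega_*$ for $j\in J\setminus\{*\}$. By Proposition 1, we may fix $m$, depending on the array but not on $c$, such that
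$$\mathbb E_i\Big[\log\sup_{k\ge\nu_m}Q^*_k-\log Q^*_{(m)}\Big]\le1.\tag{14}$$
With a constant $K_1$ to be chosen in Step 3, put
$$z_0=\ell+\log\frac2{v_i\mu(\boldsymbol\lambda)},\qquad z_1=z_0+K_1(L+\nu).$$
Then $\mathbb Ez_1\le\ell+KL$. If $k\ge\nu$ and $\zeta^j_k\le e^{-z_0}$ for all $j\ne i$, then $\Pi^{(i)}_k\ge1-c$, so $T_2\le k$.

*Step 1: a first passage time.* Let
$$N=\inf\{k\ge\nu_m:A^*_k\ge z_1+\log Q^*_{(m)}\}.$$
The distance to be covered after time $\nu_m$ is $\ell$ plus an integrable variable determined by $\boldsymbol\lambda$ and the data up to that time. Lorden's inequality [14] bounds the mean overshoot of a random walk with step $Y$, $\mathbb EY>0$, by $\mathbb EY_+^2/\mathbb EY$. Here that bound is at most $KL$. Wald's identity and (6) give
$$\mathbb E_i(N-\lambda)\le\bar g+\frac{\ell+G_i}{\omega_*}+K+o(1).\tag{15}$$
The same construction with the index $0$ in place of $*$ gives a time at which $\Pi^{(0)}\le c$. This proves the assertion about $T_1$.

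For $j\in J$, let $\mathcal N_j$ count the times $k\ge N$ with $\zeta^j_k>e^{-z_1}$. For $j\notin J\cup\{i\}$, let $\mathcal N_j$ count the times $k\ge\nu$ with $A^0_k\ge z_1$ and $\zeta^j_k>e^{-z_0}$. At any uncounted time $k\ge N$, all $\zeta^j_k$ with $j\ne i$ are at most $e^{-z_0}$. Hence
$$T_2\le N+\sum_{j\ne i}\mathcal N_j.$$
By (15), it suffices to prove $\mathbb E_i\mathcal N_j\le K+o(1)$.

*Step 2: alternatives in $J$.* The time $N+n$ is counted only if
$$A^*_{N+n}-A^*_N<\Delta_j:=\sup_{k\ge N}\big[A^*_k-A^j_k+\log Q^j_k-\log Q^*_{(m)}\big]_+ .$$
For $j=*$, (14) gives $\mathbb E_i\Delta_j\le1$. For other $j$, the walk $A^*-A^j$ has negative drift, so the supremum over $k\ge\nu_m$ is integrable by (W) and Proposition 1. Since $N\to\infty$ as $c\to0$, dominated convergence gives $\mathbb E_i\Delta_j=o(1)$.

By the strong Markov property and (W), the variable
$$\Xi'=\sup_n\,[\omega_*n/2-(A^*_{N+n}-A^*_N)]$$
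has mean at most $K$. As $\mathcal N_j\le1+2(\Delta_j+\Xi')/\omega_*$, the required bound follows.

*Step 3: alternatives with $D_{ij}>0$.* By Condition A, we can choose $D\in(0,D_{ij})$ and $\epsilon,\gamma\in(0,1)$ with
$$(\beta-D)_++2\epsilon\le\beta_1,\qquad\int f_i(f_j/f_0)^\gamma\le e^{-\gamma D}.$$
Take $L_0$ large enough that $LD\ge\beta+1$.

Index the terms of $Z^j_k/Z^0_k$ by $t=h+(k+1-u)\mathbf 1$, where $h$ is a lag vector and $1\le u\le k+1$. They are
$$\Phi_{k,u,h}=\rho e^{\beta u}\mu_0(h)\prod_{\mathcal A_k(t)}\frac{f_j}{f_0}(x_{n,l}),$$
where $\mu_0$ is $p$ in the hidden setting and the point mass at $g$ in the informed one. Put $\psi(z)=e^{-\gamma z}\mathbf 1_{\{z\ge0\}}$. Since $\zeta^j_k=e^{-A^0_k}\sum_{u,h}\Phi_{k,u,h}$, the indicator that $k$ is counted is at most
$$\min\Big\{1,\ e^{-\gamma(z_1-z_0)}\psi(A^0_k-z_1)\sum_{u,h}\Phi_{k,u,h}^\gamma\Big\}.\tag{16}$$

Condition on $\boldsymbol\lambda$, and first consider $u\le k-\nu$. Such a term involves $\sum_l(u-h_l)_+$ observations, all with density $f_i$. With $\hat h=\max h$, this number is at least $\min(u,\hat h)+L(u-\hat h)_+$. Therefore
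$$\beta u-D\sum_l(u-h_l)_+\le(\beta-D)_+\hat h-(u-\hat h)_+\le(\beta_1-\epsilon)\hat h-\epsilon u .$$
By (2) in the hidden setting, and by $\hat h\le\nu$ in the informed one,
$$\sum_h\mathbb E_i[\Phi^\gamma_{k,u,h}\mid\boldsymbol\lambda]\le e^{K_2(L+\nu)-\gamma\epsilon u}.\tag{17}$$
We choose $K_1=K_2/\gamma$.

After time $\nu$, the mean number of visits of $A^0$ to any unit interval is at most
$$\sum_{n\ge0}\mathbb P_i(A^0_{\nu+n}-A^0_\nu\le1)\le e^{1/2}\sum_{n\ge0}\Big(\int\sqrt{f_if_0}\Big)^n\le K .$$
Hence $\sum_{n\ge\nu}\mathbb E_i[\psi(A^0_n+z)\mid\boldsymbol\lambda]\le K$ for every $z$.

For fixed $u$ and $h$, the pair $(\Phi_{k,u,h},\,A^0_k-A^0_{k-u})$ is independent of $A^0_{k-u}$, and its law does not depend on $k\ge\nu+u$. Sum first over $k$ and then use (17). The terms with $u\le k-\nu$ contribute at most $K\sum_ue^{-\gamma\epsilon u}\le K$ to $\mathbb E_i\mathcal N_j$.

Now consider $u>k-\nu$. At most $L(\nu+1)$ of the positions counted by $\sum_l(u-h_l)_+$ lie at times $0,\dots,\nu$, and each contributes a factor of mean at most $1$. So (17) holds with an extra factor $e^{\gamma DL(\nu+1)}$. Put
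$$O_k=\min\Big\{1,\sum_{u>k-\nu}\sum_h\Phi^\gamma_{k,u,h}\Big\}.$$
Geometric decay in $k-\nu$ gives $\mathbb E_i\sum_{k\ge\nu}O_k\le KL\,\mathbb E(\nu+1)<\infty$. By (16), these terms contribute at most $\mathbb E_i\sum_{k\ge\nu}O_k\mathbf 1_{\{A^0_k\ge z_1\}}$. This is $o(1)$ by dominated convergence. □

## Appendix D: Proof of Proposition 4

We use three published results.

**Up-right matching [9]–[11].** Take two independent samples of $n$ uniform points in a square. For a set $A$, let $\chi(A)$ be the number of points of the first sample in $A$ minus the number of the second. The expected maximum of $\chi(A)$, over sets closed under increasing either coordinate, is of exact order $\sqrt n\log^{3/4}n$.

By Hall's theorem, this maximum is the number of points of the first sample left over in a maximum up-right matching. Moving one point changes it by at most one, so the high-probability form of the theorem also gives its mean.

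**Strong approximation [15].** Let $R$ be a random walk with centered i.i.d. steps of variance $\sigma^2$ and a moment generating function finite near zero. It can be coupled with a standard Brownian motion $B$ so that, for $T\ge2$,
$$\Big\|\sup_{0\le u\le T}|R(\lfloor u\rfloor)-\sigma B(u)|\Big\|_4\le K\log T.\tag{18}$$
Here $\|X\|_4=(\mathbb EX^4)^{1/4}$. The theorem is stated for integer times, and Gaussian tail bounds cover the times in between.

**Gaussian maxima [16, Ch. 2].** Of two centered Gaussian families with the same finite index set, the one with smaller mean-square increments has the smaller expected maximum (Sudakov–Fernique). If all variances are at most $V$, the maximum is sub-Gaussian about its mean with variance parameter $V$.

**Lemma 2.** *For independent standard Brownian motions $B_l$, let*
$$M_n=\mathbb E\max_{0\le t_1\le\dots\le t_n\le1}\sum_{l=1}^nB_l(t_l).$$
*Then $M_n$ is of exact order $\sqrt n\log^{3/4}n$ as $n\to\infty$.*

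*Proof.* Put $T=n\lceil\log n\rceil$. Let $\chi$ be the difference of two independent Poisson processes of intensity $1/2$ on $[0,T]\times[0,n]$. Let $A$ range over the sets closed under decreasing the first coordinate and increasing the second.

Fixing the two sample sizes changes $\mathbb E\max_A\chi(A)$ by $O(\sqrt{nT})$. So by reflection, rescaling and the matching theorem, this expectation is of order $n\log^{5/4}n$.

Cut the rectangle into $n^2$ boxes of size $\lceil\log n\rceil\times1$. On each diagonal, at most one box meets $A$ without lying inside it. The largest number of points in a box has mean $O(\log n)$. Up to an error $O(n\log n)$, we may therefore restrict $A$ to the staircases
$$\bigcup_l\,[0,t_l]\times[l-1,l],\qquad0\le t_1\le\dots\le t_n\le T,\quad t_l\in\mathbb N.$$
The row sums are independent random walks with a fixed step law of variance $1$. By (18) and Brownian scaling,
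$$\mathbb E\max_A\chi(A)=\sqrt T\,M_n+O(n\log n).$$
The error is of smaller order than $n\log^{5/4}n$, and the lemma follows. □

Let $i$ be critical, and put
$$T_*=L\log^{3/2}L,\qquad\Gamma(T)=\max_{\|t\|\le T}\sum_lR_l(t_l)\ge0 .$$

Fix $s$, and number the sensors in the order in which a depth-first search of $\mathcal T_s$ from $s$ first visits them. This reduction of a tree to a line is borrowed from [17]. The search crosses each edge at most twice, so
$$t_1+\sum_l|t_{l+1}-t_l|\le2\|t\|_s.$$
Hence each $t$ with $\|t\|_s\le T$ can be written as $t^+-t^-$, with $t^\pm$ nondecreasing and taking values in $[0,2T]$. For two such vectors,
$$\mathbb E\Big(\sum_lB_l(t_l)-\sum_lB_l(u_l)\Big)^2=|t-u|_1\le|t^+-u^+|_1+|t^--u^-|_1 .$$
Compare with $\sum_lB_l(t_l^+)+\sum_lB'_l(t_l^-)$, where $B'$ is an independent copy of $B$. Sudakov–Fernique gives
$$\mathbb E\max_{\|t\|_s\le T}\sum_lB_l(t_l)\le2\sqrt{2T}\,M_L.$$

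All variances are at most $LT$. Gaussian concentration, a union bound over $s$, (18) and Lemma 2 now give, for $T\ge T_*$,
$$\|\Gamma(T)\|_4\le K\big(\sqrt T\,M_L+\sqrt{LT\log L}+L\log T\big)\le K\sqrt{TT_*}.$$
By (2), and by splitting the range of $\|t\|$ dyadically,
$$\begin{aligned}F_i&\le KL+\mathbb E\sup_t\Big[\sum_lR_l(t_l)-\frac\eta2\|t\|\Big]\\&\le KL+\mathbb E\Gamma(T_*)+\sum_{k\ge1}\mathbb E\big[\Gamma(2^kT_*)-\eta2^{k-2}T_*\big]_+ .\end{aligned}\tag{19}$$
Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the $k$-th term is at most $K2^{-k}T_*$. Thus $F_i\le KT_*$. □

## Appendix E: Proof of Proposition 5

Choose $s$ with $\kappa_s\ge1/L$. On the line, regard each sensor on the longer side of $s$ as a layer. On the lattice, use the layers at distances $1,2,\dots$ from $s$. A lattice layer meets each row and each column at most twice, so it has at most $2\sqrt L$ sensors. In both cases the layers contain at least $(L-1)/2$ sensors in total.

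Merge consecutive layers greedily into $n\ge\sqrt L/K$ groups of at least $n'=\lceil\sqrt L\rceil$ sensors each, adding any leftover layers to the last group. For integers $0\le u_1\le\dots\le u_n\le T$, let $t$ equal $u_k$ on the $k$-th group and zero elsewhere. This arrival vector results from $S=s$, $\lambda=0$, and fewer than $L$ prescribed geometric delays with sum at most $T$. So $\pi(t)\ge e^{-K(L+T)}$, and
$$F_i\ge\mathbb E\max_u\sum_lR_l(t_l)-K(L+T).$$

The walks are independent and centered. By Jensen's inequality, discarding all but $n'$ walks in each group cannot increase the expected maximum. By (18), scaling and Lemma 2,
$$F_i\ge\sigma\sqrt{n'T}\,M_n-KL\log T-KT\ge K^{-1}\sqrt{TT_*}-KL\log T-KT .$$
Take $T=\lceil\epsilon T_*\rceil$ with a sufficiently small constant $\epsilon>0$. Then $F_i\ge T_*/K-KL\log L$, which proves the claim for $L\ge L_0$. □

## Appendix F: Proof of Proposition 6

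The argument is a dyadic coarse-graining in the spirit of [18]. Redefine $\|t\|$ as $\min t$ plus the sum of $|t_l-t_{l'}|$ over all grid edges. The edge delays are independent, so (2) still holds. Define $\Gamma$ with the new $\|\cdot\|$, and let $T=zL$ with $z\ge1$.

For $\|t\|\le T$ and $0\le k\le n$, form $t^k$ by replacing $t$, on each dyadic square of side $2^k$, by its smallest median there. On such a square,
$$\sum_l|t_l-t^k_l|\le4^{-k}\sum_{l,l'}|t_l-t_{l'}|.$$
Join each pair by a horizontal and then a vertical path. Each edge is used by at most $8^k$ pairs. Summing over squares gives $|t-t^k|_1\le2^kT$, and so
$$|t^k-t^{k+1}|_1\le3\cdot2^kT.$$

The difference $t^k-t^{k+1}$ is thus described by $L4^{-k}$ integers whose average absolute value is at most $3\cdot2^kz$. It has at most $\exp\big(KL4^{-k}\log(2+2^kz)\big)$ possible values. The constant $t^n\in[0,T]$ obeys the same bound with $k=n$. Multiplying over the levels from $k$ to $n$, the pair $(t^k,t^{k+1})$ has at most $e^{H_k}$ values, where
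$$H_k=KL\,2^{-5k/3}z^{1/3}\ge1.$$

For each pair, $\sum_l[R_l(t^k_l)-R_l(t^{k+1}_l)]$ is a signed sum of at most $3\cdot2^kT$ independent centered steps with exponential moments. By Bernstein's inequality and a union bound, its largest absolute value over all pairs has $\|\cdot\|_4$ norm at most
$$K\big(\sqrt{2^kTH_k}+H_k\big)\le KL\,z^{2/3}2^{-k/3}.$$
Doob's inequality gives $\|\max_{u\le T}\sum_lR_l(u)\|_4\le KL\sqrt z$. Since $t^0=t$, summing over $k$ yields
$$\|\Gamma(zL)\|_4\le KLz^{2/3}.$$

Now use (19) with $L$ in place of $T_*$. Its $k$-th term is at most $KL2^{-k/3}$, so $F_i\le KL$. The bound on $\mathsf P(c)$ follows from (11). □
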